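# The Information in Subdata: Sharp Rates for Big Data Linear Regression with Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-chosen subdata of size $k$ can become more informative as the full data size $n$ grows. We determine how informative, up to absolute constants, for every log-concave distribution of $p$ covariates, all $n\ge k\ge Cp$, and all optimality criteria at once. In the Loewner ordering, the attainable information matrices are those of a uniform subsample combined with a designed experiment on an explicit convex body. Three consequences follow. (i) A uniform subsample together with the extremes of suitable linear combinations of the covariates attains the optimal order for any criterion, once $k$ is of order $p\log p$. (ii) The smallest variance for estimating the mean response at a typical new point is of order $\{1+p/\log(en/k)\}/k$, whether the covariates are bounded, normal or exponential. (iii) For estimating all slopes, no method improves on the order of uniform subsampling until $\log(n/k)$ exceeds $\sqrt p$. The main tool is a new matrix inequality that holds simultaneously for all subsets of a log-concave sample.

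## 1 Introduction

Suppose that a linear regression with $p$ covariates is to be fitted to only $k$ of $n$ available data points. Wang, Yang and Stufken (2019), hereafter WYS, proposed information-based optimal subdata selection (IBOSS), which keeps the points with the smallest and largest values of each covariate. For normal or lognormal covariates and fixed $p$ and $k$, they showed that the slope variances tend to zero as $n$ grows. The usual random subsampling schemes lack this property.

Their discovery raises a basic question. How much information do the best $k$ of $n$ points contain, and do extreme values capture it? The benchmark of WYS is a factorial design at the corners of the bounding box of the data. Those corners are usually far from every data point, and the D-efficiency guaranteed relative to them is at most $1/p$. The dimension evidently matters: in their simulations with 50 normal covariates, IBOSS improves on uniform subsampling by only about 20%.

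Later work gives partial answers. When $p$ and $k/n$ are fixed, the limiting optimum is a design with bounded density (Pronzato and Wang, 2021), which is explicit for elliptical covariates (Reuter and Schwabe, 2023). For a given data set, nearly optimal subdata can be computed (Allen-Zhu et al., 2021; Yang et al., 2026). These results do not say how the optimum depends jointly on $n$, $k$, $p$ and a general covariate distribution.

We settle this, up to absolute constants, for log-concave covariates. This class allows dependence between covariates. It contains the normal distributions, the uniform distributions on convex sets, and linear images of independent exponential, Laplace or logistic variables. We obtain:

1. a description of all attainable information matrices in terms of one-dimensional marginals;
2. an IBOSS algorithm that attains each of them;
3. sharp rates for prediction and for slope estimation;
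4. the rate of the original IBOSS algorithm for independent covariates when $p$ grows.

The closest mathematical results concern log-concave random matrices. Adamczak et al. (2010) bound the largest eigenvalue of every subdata matrix. Used as a bound on information, this can overstate the D-criterion by a factor $\log^2(n/k)$, which is the size of the largest possible effect. Paouris (2006) controls one quadratic form at a time. Our upper bound controls all quadratic forms and all subdata simultaneously, with $k$ only proportional to $p$. The matching lower bound is easier and is related to the random polytope theorem of Dafnis, Giannopoulos and Tsolomitis (2009).

Section 2 states the main theorem, Section 3 gives the algorithm, and Section 4 derives the rates. Section 5 discusses limitations. All proofs are in the appendix.

## 2 The framework

Consider the model
$$y_i=\beta_0+z_i^T\beta_1+\varepsilon_i,\qquad i=1,\dots,n,$$
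where, given the covariates, the errors are uncorrelated with mean zero and variance $\sigma^2$. Except in Theorem 4, the $z_i$ are independent copies of a vector $z\in\mathbb R^p$ with a log-concave density and covariance matrix $\Sigma$. By redefining the intercept we take $Ez=0$.

Write $x_i=(1,z_i^T)^T$ and $\beta=(\beta_0,\beta_1^T)^T$. For a set $S$ of $k$ indices, let
$$M(S)=\sum_{i\in S}x_ix_i^T,\qquad J(S)=\sum_{i\in S}(z_i-\bar z_S)(z_i-\bar z_S)^T .$$
The least squares estimators of $\beta$ and $\beta_1$ from this subdata have covariance matrices $\sigma^2M(S)^{-1}$ and $\sigma^2J(S)^{-1}$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They never depend on $n$, $k$, $p$, the distribution or the criterion. We write $a\asymp b$ for $cb\le a\le Cb$, $\preceq$ for the Loewner ordering, $|\cdot|$ for the Euclidean norm, and $\|Y\|_t=(E|Y|^t)^{1/t}$.

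Define
$$q=2+\log(n/k),\qquad \mathcal Z=\{v\in\mathbb R^p:\ u^Tv\le\|u^Tz\|_q\ \text{ for all }u\}.$$
The symmetric convex set $\mathcal Z$ is the *$L_q$ centroid body* of $z$. Its support function is $u\mapsto\|u^Tz\|_q$. For normal covariates it is an ellipsoid with Mahalanobis radius of order $\sqrt q$. A *design* is a probability measure $\xi$ on $\mathcal Z$, and we put
$$N(\xi)=\begin{pmatrix}1&0\\0&\Sigma+\int vv^T\,d\xi(v)\end{pmatrix}.$$

**Theorem 1.** *Let $n\ge k$.*

*(a) If $k\ge p$, then with probability at least $1-1/n$, for every subdata $S$ of size $k$ there is a design $\xi$ such that*
$$M(S)\preceq Ck\,N(\xi).$$

*(b) If $k\ge Cp$, then with probability at least $1-e^{-ck}$, for every design $\xi$ there is subdata $S$ of size $k$ such that*
$$M(S)\succeq ck\,N(\xi).$$

**Remark 1.** Choosing $k$ of $n$ points is thus worth as much as observing $k$ random points and running $k$ freely designed trials in $\mathcal Z$. The full data size enters only through this design region. The condition on $k$ has the best possible order, since $M(S)$ is singular when $k\le p$.

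**Remark 2.** The selected points need not lie near $\mathcal Z$. For standard normal covariates with $\log n\ll p$, they all have length about $\sqrt p$, far more than the radius of $\mathcal Z$. Part (a) says that, however they are selected, the excess contributes no more than a constant multiple of a uniform subsample.

### 2.1 Analysis of arbitrary selection methods

Call a nonnegative function $\Phi$ a *criterion* if it is nondecreasing in the Loewner ordering and $\Phi(tM)=t\Phi(M)$ for $t>0$. This covers the homogeneous versions of D-, A-, E- and c-optimality, for all parameters or for a subsystem. Concavity is not required.

**Corollary 1.** *Suppose that both conclusions of Theorem 1 hold.*

*(i) For every criterion, $\max_S\Phi\{M(S)\}\asymp k\sup_\xi\Phi\{N(\xi)\}$.*

*(ii) Let the errors be independent and normal. Consider all procedures that see the covariates, observe $k$ responses, and return an arbitrary estimator. Each choice may be randomized and may depend on the responses already observed. For every matrix $K$, the minimax mean squared error for $K^T\beta$, given the covariates, is of order*
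$$\frac{\sigma^2}{k}\min_\xi\operatorname{tr}\{K^TN(\xi)^{-1}K\}.$$

Theorem 1 of WYS bounds the performance of weighted subsampling estimators. Corollary 1 gives a matching upper and lower bound that also covers deterministic and sequential selection.

## 3 An IBOSS algorithm for every criterion

We next show that sorting one-dimensional projections attains the optimal order, with directions that are fixed before the data are seen. The use of blocks is borrowed from the divide-and-conquer IBOSS method of Wang (2019).

**Algorithm 1.** Let $k$ be even and let $\zeta$ be a probability distribution on $\mathbb R^p$.

1. Form $k/2$ disjoint blocks of $b=\lfloor 2n/k\rfloor$ data points.
2. For each block, independently draw $u$ from $\zeta$. If $u\ne0$, keep the two points with the smallest and largest values of $u^Tz_i$. If $u=0$, keep the first two points.
3. Fit least squares to the $k$ points kept.

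**Theorem 2.** *For every design $\xi$ there is a finitely supported $\zeta$ for which the output of Algorithm 1 satisfies*
$$P\{M(S)\succeq ck\,N(\xi)\}\ge1-(p+1)e^{-ck/p}.$$
*If $\xi$ is a one-point design, $\zeta$ uses at most one nonzero direction.*

Combine this with Theorem 1(a) and take $k\ge Cp\log(2p)$. For every criterion, a suitable $\zeta$ then gives efficiency bounded below by an absolute constant, relative to the best of all $\binom nk$ subdata.

**Remark 3.** The directions are explicit. Let $\rho(u)$ be the expected range of $u^Tz_i$ within a block. A support point $v\ne0$ of $\xi$ is assigned the direction that minimizes $\rho(u)$ subject to $u^Tv=1$. Once the directions are drawn, selection takes $O(np)$ operations and needs no communication between blocks.

**Remark 4.** The choice of $\zeta$ depends on the covariate distribution. If that is unknown, one can apply a method such as that of Allen-Zhu et al. (2021) to only $\lceil\sqrt{nk}\rceil$ rows. This at most halves $q$, so by Theorem 1 and inequality (1) below it costs only a constant factor.

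## 4 Properties of parameter estimators

First consider a single target. For $z_0\in\mathbb R^p$, let $V(z_0)$ be the smallest variance of the least squares estimator of $\beta_0+z_0^T\beta_1$, over all subdata of size $k$ from which it is estimable. Let $\|\cdot\|_{\mathcal Z}$ be the norm with unit ball $\mathcal Z$.

**Theorem 3.** *If both conclusions of Theorem 1 hold, then*
$$V(z_0)\asymp\frac{\sigma^2}{k}\left(1+\|z_0\|_{\mathcal Z}^2\right)\quad\text{for all }z_0 .$$
*If $z_0$ is a new draw from the covariate distribution, then with probability at least $1-e^{-q}-e^{-p}$ over $z_0$,*
$$V(z_0)\asymp\frac{\sigma^2}{k}\left(1+\frac pq\right).$$

Uniform subsampling gives order $\sigma^2p/k$. Selection for a typical target therefore gains a factor of order $\min(p,q)$, and this factor is the same for every log-concave distribution. In particular, it does not require the covariate ranges to grow with $n$. The second statement combines Theorem 1 with an inequality of Latała and Nayar (2020) and the solution of Bourgain's slicing problem (Klartag and Lehec, 2025).

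Apart from one logarithm, the gain needs no assumption on the distribution.

**Theorem 4.** *Let $z_0,z_1,\dots,z_n$ be independent draws from any distribution on $\mathbb R^p$. If $k\ge Cp$ and $n\ge kp^2$, then with probability at least $1-C\sqrt{k/n}$,*
$$V(z_0)\le\frac{C\sigma^2}{k}\left\{1+\frac pq\log\left(e+\frac pq\right)\right\}.$$

The situation is different when one subdata must serve for all slopes. Define
$$G=\max_S\left\{\frac{\det J(S)}{\det(k\Sigma)}\right\}^{1/p},\qquad R=\max_{v\in\mathcal Z}|\Sigma^{-1/2}v| .$$
For a uniform subsample, the expression being maximized in $G$ tends to 1 in probability as $k/p\to\infty$ (Adamczak et al., 2010). So $G$ is the largest possible gain in the D-criterion for the slopes.

**Theorem 5.** *If both conclusions of Theorem 1 hold, then*
$$G\asymp\max_\xi\det\left(I+\Sigma^{-1}\!\int vv^Td\xi\right)^{1/p}\le1+\frac{R^2}p\le C\left(1+\frac{q^2}p\right).$$
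*If, in addition, the distribution is invariant under permutations and sign changes of the coordinates, then $G\asymp1+R^2/p$.*

*Along any sequence of log-concave problems with $q=o(\sqrt p)$, we have $G\le1+o_P(1)$.*

Finally, consider the original algorithm of WYS, with $k=2pr$. At step $j=1,\dots,p$, it takes the $r$ smallest and $r$ largest values of covariate $j$ among the rows not yet chosen.

**Theorem 6.** *Let the covariates be independent and log-concave. Write $\sigma_j$ for the standard deviation of covariate $j$ and $w_j$ for its $L_q$ norm, and let $D_j=\sigma_j^2+w_j^2/p$. If $r\ge C\log(2p)$ and $n\ge Ck$, then with probability at least $1-C/r$ the original IBOSS subdata satisfies*
$$J(S)\succeq ck\operatorname{diag}(D_1,\dots,D_p),\qquad J(S)_{jj}\le CkD_j\quad\text{for all }j.$$
*Consequently, the variance of the $j$th slope estimator is of order $\sigma^2/(kD_j)$.*

When $w_j^2\ge p\sigma_j^2$, this has the form $p/(k\cdot\text{range}^2)$ found in Theorem 5 of WYS. Otherwise it is the order of uniform subsampling.

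Table 1 collects some examples. The original algorithm has the optimal order in three of the four cases. In the remaining case it loses a factor of order $\sqrt p$ when $q\ge p^2$, which Algorithm 1 recovers. The last row shows that the threshold $q\asymp\sqrt p$ in Theorem 5 is sharp.

**Table 1.** Orders of the gain over uniform subsampling for independent, identically distributed covariates.

| Marginal distribution | All slopes, original IBOSS | All slopes, best subdata | One typical prediction, best subdata |
|---|---|---|---|
| Uniform | $1$ | $1$ | $\min(p,q)$ |
| Density $\propto e^{-t^4}$ | $1+\sqrt q/p$ | $1+\sqrt{q/p}$ | $\min(p,q)$ |
| Normal | $1+q/p$ | $1+q/p$ | $\min(p,q)$ |
| Laplace | $1+q^2/p$ | $1+q^2/p$ | $\min(p,q)$ |

## 5 Concluding remarks

For log-concave covariates, subdata selection is equivalent, up to absolute constants, to a classical design problem on the centroid body. This confirms the principle of WYS that one-dimensional extremes capture what a large data set adds to a random sample. It also shows that the benefit depends strongly on the aim. A single prediction improves as soon as $n/k$ is large, whereas the whole slope vector requires $n/k$ to be exponential in $\sqrt p$ or larger.

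The constants produced by our proofs are large, so the results do not rank methods that differ by a fixed percentage. We have assumed that the linear model is correct. Heavy-tailed covariates, including the lognormal and $t$ examples of WYS, are covered only by Theorem 4. We do not know whether Algorithm 1 can attain Theorem 1(b) with $k$ proportional to $p$.

## A Appendix

### A.1 Preliminaries

Affine images of log-concave vectors are log-concave, and we allow degenerate ones. We use the following known results.

**Moment comparison** (Borell, 1974; see Brazitikos et al., 2014, Section 2.4). For a log-concave vector $Y$, a seminorm $f$ and $t'\ge t\ge1$,
$$\|f(Y)\|_{t'}\le C(t'/t)\|f(Y)\|_t.\tag{1}$$

**Paouris' inequality** (Paouris, 2006; in this form, Adamczak et al., 2014). For a log-concave vector $Y$ and $t\ge1$,
$$\|Y\|_t\le C\Big(E|Y|+\sup_{|\theta|=1}\|\theta^TY\|_t\Big).\tag{2}$$

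**Rounding** (Allen-Zhu et al., 2021, applied to the smallest eigenvalue after whitening). If $n\ge k\ge Cp$, $w\in[0,1]^n$ and $\sum_iw_i\le k$, then some $S$ of size $k$ satisfies
$$M(S)\succeq\tfrac12\sum_iw_ix_ix_i^T.\tag{3}$$

We also use the following *separation principle*, a form of the separating hyperplane theorem. Let $\mathcal K$ be a compact convex set of symmetric matrices. If for every $A\succeq0$ some $K\in\mathcal K$ has $\operatorname{tr}(AK)\ge0$, then $\mathcal K$ contains a nonnegative definite matrix.

For a real log-concave $Y$ and $t\ge1$, the Paley–Zygmund inequality and (1) give
$$P(|Y|\ge\|Y\|_t/2)\ge\tfrac14(\|Y\|_t/\|Y\|_{2t})^{2t}\ge e^{-C_1t},$$
with $C_1\ge1$. Taking $t=\max\{1,s/(4C_1)\}$ and using (1) again, we find an absolute $c_1\in(0,1)$ such that
$$P(|Y|\ge c_1\|Y\|_s)\ge c_1e^{-s/4}\qquad(s\ge1).\tag{4}$$

### A.2 Proof of Theorem 1(a)

For $A\succeq0$ and $t\ge2$, define
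$$\psi_t(A)=\|z^TAz\|_{t/2},\qquad\mathcal N_t=\{M\succeq0:\ \operatorname{tr}(AM)\le\psi_t(A)\text{ for all }A\succeq0\}.$$
The function $\psi_t$ is subadditive and increases with $t$. The set $\mathcal N_t$ is compact and convex, and it contains $\Sigma$. Moreover,
$$\psi_t(A)=\max_{M\in\mathcal N_t}\operatorname{tr}(AM).\tag{5}$$
Indeed, for $A\ne0$ put $g=\{z^TAz/\psi_t(A)\}^{t/2-1}$. By Hölder's inequality $E(gzz^T)$ belongs to $\mathcal N_t$, and it attains equality.

The first lemma bounds the smallest of $m$ values, uniformly over quadratic forms. Its proof combines a $t$-dimensional Gaussian projection, as in Adamczak et al. (2014), with a change of measure of the kind used by Oliveira (2016).

**Lemma 1.** *Let $t\ge2$ be an even integer and let $N\succ0$ satisfy $\psi_t(N^{-1})\le m$. With probability at least $1-e^{-mt}$,*
$$\min_{i\le m}z_i^TAz_i\le C\{\operatorname{tr}(AN)+\psi_t(A)\}\quad\text{for all }A\succeq0 .$$

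*Proof.* For a $p\times t$ matrix $W$, put $\|W\|_*=\|W^Tz\|_t$. With $\lambda=24e^8$, define the random set
$$\mathcal E=\{W:\ \|W\|_*\le6,\ \text{and }|W^Tz_i|\ge\lambda/4\text{ for at least }m/2\text{ indices }i\le m\}.$$
For fixed $W$, Markov's inequality and independence give
$$P(W\in\mathcal E)\le2^m(24/\lambda)^{mt/2}.\tag{6}$$

Let $\gamma_B$ be the law of a $p\times t$ matrix with independent centered normal columns of covariance $B/t$. Under $\gamma_B$, for fixed $z$, the variable $|W^Tz|^2$ has the law of $(z^TBz)\chi_t^2/t$. Since
$$E(\chi^2_t)^{t/2}=t(t+2)\cdots(2t-2)\le(2t)^{t/2},$$
we have $\int\|W\|_*^t\,d\gamma_B\le\{2\psi_t(B)\}^{t/2}$.

Fix a sample for which the conclusion fails with $C=\lambda^2$. After scaling, some $A$ has $\operatorname{tr}(AN)+\psi_t(A)=1$ and $z_i^TAz_i>\lambda^2$ for all $i$. Put $B_0=N^{-1}/m$ and $B=B_0+A$. Then $\psi_t(B)\le2$, so $\gamma_B(\|W\|_*>6)\le1/9$. For each $i$,
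$$\gamma_B(|W^Tz_i|<\lambda/4)\le P(\chi_t^2/t<1/16)\le(e/16)^{t/2}\le e/16 .$$
This happens for more than $m/2$ indices with probability at most $e/8$. Hence $\gamma_B(\mathcal E)\ge1-1/9-e/8\ge1/2$.

The Kullback–Leibler divergence of $\gamma_B$ from $\gamma_{B_0}$ equals
$$\tfrac t2\{\operatorname{tr}(B_0^{-1}A)-\log\det(I+B_0^{-1}A)\}\le mt/2 .$$
It is also at least $\gamma_B(\mathcal E)\log\{1/\gamma_{B_0}(\mathcal E)\}-\log2$. Therefore $\gamma_{B_0}(\mathcal E)\ge e^{-mt}/4$.

The measure $\gamma_{B_0}$ depends on neither $A$ nor the sample. By (6), Fubini's theorem and Markov's inequality, the conclusion fails with probability at most
$$4e^{mt}2^m(24/\lambda)^{mt/2}=4\cdot2^me^{-3mt}\le e^{-mt}.\qquad\square$$

Applying Lemma 1 at every dyadic scale $m$ would incur its trace term once per scale and lose a logarithm. The next lemma confines that term to a new subspace at each scale, so that the terms telescope. Write $P_F$ for the orthogonal projection onto $F$.

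**Lemma 2.** *Let $t\ge2$ be an even integer with $\psi_t(I)\le1$, and let $F$ be a fixed subspace of dimension at most $m$. With probability at least $1-e^{-mt}$ there is a subspace $F'\supseteq F$, determined by $F$ and $z_1,\dots,z_m$, such that $\dim F'\le\dim F+m$ and*
$$m\min_{i\le m}z_i^TAz_i\le C\left[\operatorname{tr}\{A(P_{F'}-P_F)\}+m\psi_t(A)\right]\quad\text{for all }A\succeq0.\tag{7}$$

*Proof.* Let $H=(I-P_F)/m$. Let $M$ maximize $\det(H+M)$ over $\mathcal N_t$, and put $N=H+M\succ0$. The first-order optimality condition and (5) give $\psi_t(N^{-1})=\operatorname{tr}(N^{-1}M)$.

Let $\lambda_j$ be the eigenvalues of the compression of $M$ to $F^\perp$. Their sum is at most $\operatorname{tr}M\le\psi_t(I)\le1$. The compression of $N^{-1}$ dominates the inverse of the compression of $N$, so
$$\operatorname{tr}(N^{-1}M)=p-\operatorname{tr}(N^{-1}H)\le p-\sum_j\frac1{1+m\lambda_j}=\dim F+\sum_j\frac{m\lambda_j}{1+m\lambda_j}\le2m .$$
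Apply Lemma 1 to $2N$ and use $\operatorname{tr}(AM)\le\psi_t(A)$. With the stated probability,
$$\min_iz_i^TAz_i\le C\{\operatorname{tr}(AH)+\psi_t(A)\}\quad\text{for all }A\succeq0 .$$
By (5) and separation, there are a probability vector $w$ and a matrix $M'\in\mathcal N_t$ with
$$\sum_iw_iz_iz_i^T\preceq C(H+M').$$

Let $B$ be the $p\times m$ matrix with columns $\sqrt{w_i}\,z_i$. Whenever $BB^T\preceq DD^T$, we can write $B=DU$ with $U$ a contraction. Taking $D=\sqrt C\,(H^{1/2},M'^{1/2})$ gives
$$B=\sqrt C\,(H^{1/2}U_1+M'^{1/2}U_2)$$
with contractions $U_1$ and $U_2$.

The matrix $H^{1/2}U_1$ has rank at most $m$, range in $F^\perp$, and squared operator norm at most $1/m$. Let $F'$ be the sum of $F$ and this range. Then
$$BB^T\preceq2C\{(P_{F'}-P_F)/m+M'\}.$$
Since $\min_iz_i^TAz_i\le\operatorname{tr}(ABB^T)$, this proves (7). Each choice above is from a nonempty compact set defined by closed conditions on $F$ and the sample, so it can be made measurably. $\square$

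We now prove part (a). Dyadic grouping with conditioning on the larger values goes back to Bourgain (1999) and Adamczak et al. (2010).

*Step 1: normalization.* For $1\le m\le k$, let $t_m$ be the smallest even integer that is at least $6\log(en/m)$. Then $q\le t_m\le6\{q+\log(k/m)\}$, and (1) gives
$$\psi_{t_m}(A)\le C\{1+\log(k/m)\}^2\psi_q(A).\tag{8}$$
We claim that some $N_*\succ0$ satisfies $\psi_{t_1}(N_*^{-1})\le1$ and $\operatorname{tr}(AN_*)\le Ck\psi_q(A)$ for all $A\succeq0$.

If $q\ge\log k$, let $M_1$ maximize the determinant over $\mathcal N_q$, so that $\psi_q(M_1^{-1})=p$. Since $t_1\le12q$ and $p\le k$, inequality (1) shows that $N_*=CpM_1$ works.

If $q<\log k$, then (1) and (2) give $\psi_{t_1}(\Sigma^{-1})\le C(p+\log^2k)\le Ck$. In this case $N_*=Ck\Sigma$ works.

The theorem is invariant under linear changes of $z$, so we may assume $N_*=I$. Thus
$$\psi_{t_m}(I)\le1\quad(1\le m\le k),\qquad\operatorname{tr}A\le Ck\psi_q(A).\tag{9}$$

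*Step 2: one event for all orderings.* Define $L$ by $2^L-1\le k<2^{L+1}-1$. Consider any sequence of disjoint index sets $I_0,\dots,I_{L-1}$ with $|I_l|=2^l$. Start from $F_0=\{0\}$. Obtain $F_{l+1}$ by applying Lemma 2 to $F_l$ and the points in $I_l$, with $m=2^l$ and $t=t_m$. If the conclusion of that lemma fails, set $F_{l+1}=F_l$.

The subspace $F_l$ has dimension less than $2^l$. It depends only on the points in $I_0,\dots,I_{l-1}$, so it is independent of the points in $I_l$. The application at level $l$ therefore fails with probability at most $e^{-mt_m}\le(en/m)^{-6m}$.

The number of choices of $(I_0,\dots,I_l)$ is at most
$$\prod_{j\le l}(en/2^j)^{2^j}\le(en/m)^{4m}.$$
Hence some application at level $l$ fails with probability at most $(en/m)^{-2m}\le n^{-2}$. With probability at least $1-1/n$, no application fails at any level. We work on this event.

*Step 3: telescoping.* Fix $A\succeq0$ and rank the values $z_i^TAz_i$ in decreasing order. Let $I_l$ contain the indices with ranks $2^l,\dots,2^{l+1}-1$. The next $2^{l+1}$ values are all at most the minimum over $I_l$. So, for every $S$ of size $k$, inequalities (7)–(9) give
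$$\begin{aligned}
\sum_{i\in S}z_i^TAz_i&\le3\sum_{l<L}2^l\min_{i\in I_l}z_i^TAz_i\\
&\le C\sum_{l<L}\operatorname{tr}\{A(P_{F_{l+1}}-P_{F_l})\}+C\psi_q(A)\sum_{l<L}2^l\{1+\log(k/2^l)\}^2\\
&\le C\operatorname{tr}A+Ck\psi_q(A)\le Ck\psi_q(A).
\end{aligned}$$

Inequality (2), applied to $A^{1/2}z$, gives
$$\psi_q(A)\le C\Big\{\operatorname{tr}(A\Sigma)+\max_{v\in\mathcal Z}v^TAv\Big\}.$$
By separation, each $S$ therefore has a design $\xi$ with
$$\sum_{i\in S}z_iz_i^T\preceq Ck\Big(\Sigma+\int vv^Td\xi\Big).$$
Finally, $x_ix_i^T\preceq2\operatorname{diag}(1,z_iz_i^T)$. $\square$

### A.3 Proof of Theorem 1(b) and Corollary 1

Write $x=(1,z^T)^T$ and $\eta=c_1e^{-1/2}/2$. The sets $\{|a^Tx|\ge s\}$ form a class of Vapnik–Chervonenkis dimension at most $Cp$. The largest difference between their empirical and true probabilities therefore has expectation at most $C\sqrt{p/n}$. If $k\ge Cp$, the bounded differences inequality shows that it is at most $\eta\sqrt{k/n}$ with probability at least $1-e^{-ck}$.

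On this event, apply (4) with $s=2$ and with $s=q$. Its right-hand side equals $2\eta$ and $2\eta(k/n)^{1/4}$, respectively. Thus, for every $a$:

- at least $\eta n$ points satisfy $|a^Tx_i|\ge c_1\|a^Tx\|_2$;
- at least $\eta k$ points satisfy $|a^Tx_i|\ge c_1\|a^Tx\|_q$.

For $A\succeq0$ of order $p+1$, let $T(A)$ be the sum of the $k$ largest values of $x_i^TAx_i$. The first property gives
$$T(A)\ge\frac kn\sum_ix_i^TAx_i\ge ck\operatorname{tr}\{A\operatorname{diag}(1,\Sigma)\}.$$

Let $v\in\mathcal Z$ and $\tilde v=(0,v^T)^T$, with $\tilde v^TA\tilde v>0$. Put $a=A\tilde v/(\tilde v^TA\tilde v)^{1/2}$ and write $a=(a_0,u^T)^T$. Then $aa^T\preceq A$. Since $a_0=E(a^Tx)$,
$$(\tilde v^TA\tilde v)^{1/2}=u^Tv\le\|u^Tz\|_q\le2\|a^Tx\|_q .$$
The second property now gives $T(A)\ge ck\,\tilde v^TA\tilde v$.

It follows that $T(A)\ge ck\operatorname{tr}\{AN(\xi)\}$ for all $A$ and $\xi$. By separation, each $\xi$ has weights $w\in[0,1]^n$ with sum $k$ and $\sum_iw_ix_ix_i^T\succeq ckN(\xi)$. Part (b) follows from (3).

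Corollary 1(i) is immediate, and least squares gives the upper bound in (ii). For the lower bound, give $\beta$ a centered normal prior with covariance $\tau^2I$. The selection rule contributes no factor involving $\beta$ to the likelihood. If the responses in $S$ were observed, the posterior covariance matrix is therefore $\{M(S)/\sigma^2+I/\tau^2\}^{-1}$. By part (a), the Bayes risk is at least
$$\min_\xi\operatorname{tr}\left[K^T\{CkN(\xi)/\sigma^2+I/\tau^2\}^{-1}K\right].$$
Since $N(\xi)\succeq\operatorname{diag}(1,\Sigma)$ for all $\xi$, letting $\tau\to\infty$ completes the proof. $\square$

### A.4 Proof of Theorem 2

**Lemma 3.** *Consider finitely many independent groups, each consisting of at most two random vectors $Y\in\mathbb R^d$. Let $Q=\sum E(YY^T)\succ0$, the sum being over all the vectors. Suppose that each $Y$, conditionally on some auxiliary variable, is log-concave and satisfies $E(Y^TQ^{-1}Y)\le\epsilon$. Then $\sum YY^T\succeq Q/4$ with probability at least $1-de^{-c/\epsilon}$.*

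*Proof.* We may take $Q=I$. Conditionally on the auxiliary variable, the Cauchy–Schwarz inequality, Markov's inequality and (1) give
$$E\left[(u^TY)^2\,1\{|Y|^2>K\epsilon\}\right]\le CK^{-1/2}E(u^TY)^2\le\tfrac12E(u^TY)^2$$
for a large absolute constant $K$.

Delete every $Y$ with $|Y|^2>K\epsilon$. The groups now contribute independent nonnegative definite matrices of norm at most $B=2K\epsilon$. Their total expectation has smallest eigenvalue $\mu\ge1/2$. By the matrix Chernoff inequality (Tropp, 2012), the smallest eigenvalue of their sum is below $\mu/2$ with probability at most $de^{-\mu/(8B)}$. $\square$

Let $z^+$ and $z^-$ be the points kept from a block with direction $u$, and let $B_u=E(x^+x^{+T}+x^-x^{-T})$. Then $B_0=2\operatorname{diag}(1,\Sigma)$.

For $u\ne0$, the density of $z^+$ is $bF_u(u^Tz)^{b-1}f(z)$, where $f$ is the density of $z$ and $F_u$ is the distribution function of $u^Tz$. Since $F_u$ is log-concave, so is $z^+$. The same holds for $z^-$.

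The expected range $\rho$ is a norm. Ties have probability zero, so $\rho$ is differentiable away from zero, with $\nabla\rho(u)=E(z^+-z^-)$. By Jensen's inequality, (4) and $b-1\ge n/(2k)$,
$$\rho(u)\ge E\max_{2\le i\le b}|u^T(z_i-z_1)|\ge E\max_{2\le i\le b}|u^Tz_i|\ge c\|u^Tz\|_q .$$

For nonzero $v\in\mathcal Z$, let $u=u(v)$ minimize $\rho(u)$ subject to $u^Tv=1$. Then $\|u^Tz\|_q\ge1$, so $\rho(u)\ge c$. The Lagrange condition and Euler's identity give $\nabla\rho(u)=\rho(u)v$. Hence
$$B_{u(v)}\succeq\tfrac12E\{(x^+-x^-)(x^+-x^-)^T\}\succeq c\operatorname{diag}(0,vv^T).$$
Set $u(0)=0$.

By Carathéodory's theorem we may take $\xi$ to be finitely supported. Let $\zeta_1$ be the equal mixture of the point mass at 0 and the image of $\xi$ under $v\mapsto u(v)$. Writing $B(\zeta)=\int B_u\,d\zeta(u)$, we have $B(\zeta_1)\succeq cN(\xi)$.

Let $\zeta_2$ maximize $\det B(\cdot)$ among distributions on the support of $\zeta_1$. First-order optimality gives $\operatorname{tr}\{B(\zeta_2)^{-1}B_u\}\le p+1$ on that support.

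Take $\zeta=(\zeta_1+\zeta_2)/2$ and $Q=(k/2)B(\zeta)$. Then $Q\succeq ckN(\xi)$ and $\operatorname{tr}(Q^{-1}B_u)\le4(p+1)/k$ on the support of $\zeta$. Apply Lemma 3, with the direction as the auxiliary variable. $\square$

### A.5 Proof of Theorem 3

Let $\Sigma_\xi=\Sigma+\int vv^Td\xi$. By Theorem 1,
$$V(z_0)\asymp\frac{\sigma^2}k\Big(1+\min_\xi z_0^T\Sigma_\xi^{-1}z_0\Big).$$
Since $u^T\Sigma_\xi u\le2\|u^Tz\|_q^2$ for all $u$, the minimum is at least $\|z_0\|_{\mathcal Z}^2/2$. The point mass at $z_0/\|z_0\|_{\mathcal Z}$ shows that it is at most $\|z_0\|_{\mathcal Z}^2$. This proves the first statement.

Latała and Nayar (2020) prove that, for any random vector $z\in\mathbb R^p$, any nonempty set $U\subseteq\mathbb R^p$ and $q\ge2$,
$$\Big\|\sup_{u\in U}|u^Tz|\Big\|_q\le2\sqrt{e(1+p/q)}\,\sup_{u\in U}\|u^Tz\|_q .$$
Take $U=\{u:\|u^Tz\|_q\le1\}$. By Markov's inequality, $\|z_0\|^2_{\mathcal Z}\le C(1+p/q)$ with probability at least $1-e^{-q}$.

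The lower bound is trivial if $q\ge p$. For $q<p$ we use a volume argument, as in Latała (2019), and may assume $\Sigma=I$. Paouris (2006) proves that $\operatorname{vol}(\mathcal Z)^{1/p}\le C\sqrt{q/p}$; see also Brazitikos et al. (2014, Section 5.1). The slicing theorem (Klartag and Lehec, 2025), in its form for log-concave densities, states that $\sup f\le C^p$. Therefore
$$P\left(\|z_0\|_{\mathcal Z}\le\lambda\sqrt{p/q}\right)\le(C\lambda)^p\le e^{-p}$$
for a small absolute constant $\lambda$. $\square$

### A.6 Proof of Theorem 4

Alon (2009) proves the following. A real $\nu\times\nu$ matrix with unit diagonal and off-diagonal entries of size at most $\epsilon$, where $\nu^{-1/2}\le\epsilon<1/4$, has rank at least $c\log\nu/\{\epsilon^2\log(1/\epsilon)\}$.

Let $y=(p+1)/q$ and $\lambda^2=K\{1+y\log(e+y)\}$, with $K$ a large absolute constant. In a finite list of vectors in $\mathbb R^{p+1}$, call a vector *isolated* if it is not a linear combination of the others with coefficients of total absolute value at most $\lambda$.

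By separation, each isolated $x_i$ has a vector $u_i$ with $u_i^Tx_i=1$ and $|u_i^Tx_j|\le1/\lambda$ for $j\ne i$. If $\nu$ vectors are isolated, the $\nu\times\nu$ matrix $(u_i^Tx_j)$ has rank at most $p+1$. Hence either $\nu<\lambda^2$ or
$$\log\nu\le\frac{C(p+1)\log\lambda}{\lambda^2}\le Cq\,\frac{2+\log K}{K}\le\frac q2 .$$
Since $n\ge kp^2$, we have $\lambda^2\le Cp$. In both cases, therefore, $\nu\le C\sqrt{n/k}$.

Form $k$ blocks of $\lfloor n/k\rfloor$ points, and let $x_0=(1,z_0^T)^T$. By exchangeability, $x_0$ is isolated when added to a given block with probability at most $C\sqrt{k/n}$. By Markov's inequality, with probability at least $1-C\sqrt{k/n}$ it is not isolated in at least half of the blocks.

In each such block, write $x_0=\sum_ia_ix_i$ with $\sum_i|a_i|\le\lambda$, and put $w_i=|a_i|/\lambda$. The Cauchy–Schwarz inequality gives $\sum_iw_ix_ix_i^T\succeq x_0x_0^T/\lambda^2$. Summing over these blocks and applying (3) yields subdata with $M(S)\succeq kx_0x_0^T/(4\lambda^2)$. Hence $V(z_0)\le4\sigma^2\lambda^2/k$. $\square$

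### A.7 Proof of Theorem 5

The matrix $J(S)$ is a Schur complement of $M(S)$, and Schur complements preserve the Loewner ordering. This gives the first equivalence. The two inequalities follow from the arithmetic–geometric mean inequality and from $R\le Cq$, which is a case of (1).

Under the stated symmetry, $\Sigma$ is a multiple of $I$. The uniform design on the orbit of a longest vector in $\mathcal Z$ then has $\int vv^Td\xi=(R^2/p)\Sigma$.

For the last statement, take $\Sigma=I$ and $0<\epsilon<1$. Guédon and Milman (2011) prove that
$$P\{|z|>(1+\epsilon)\sqrt p\}\le Ce^{-c\epsilon^3\sqrt p}.$$
We have
$$G\le\max_S\frac1{kp}\sum_{i\in S}|z_i|^2\le(1+\epsilon)^2+\frac1{kp}\sum_{i=1}^n|z_i|^2\,1\{|z_i|>(1+\epsilon)\sqrt p\}.$$
By the Cauchy–Schwarz inequality and (1), the last term has expectation at most $C\exp(q-c\epsilon^3\sqrt p)$. This tends to zero. $\square$

### A.8 Proof of Theorem 6

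A real log-concave variable with standard deviation $s$ has density at most $1/s$, and puts mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

At least $n/2$ rows are available at step $j$, and the set of these rows is independent of column $j$. Let $a_j$ and $b_j$ be the $r$th smallest and $r$th largest values of that column among them. Call the $2r$ entries selected at this step the *extreme entries* of column $j$. With probability at least $1-C/r$, the following hold for all $j$.

1. The interval $(a_j,b_j)$ contains both population quartiles, and hence 0. This follows from a binomial tail bound.
2. We have $b_j-a_j\ge cw_j$. Indeed, by (4) and $n\ge Ck$, at least $k$ available entries have absolute value at least $c_1w_j$, except with probability $e^{-ck}$. At least $r$ of them have the same sign.
3. Every extreme entry has absolute value at most $C(w_j+\sigma_j\log k)$. This follows from (1) and Markov's inequality at order $2\log n$, with failure probability at most $1/n$ per column.
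4. The squares of the extreme entries sum to at most $Cr\{w_j^2+\sigma_j^2\log^2(2p)\}\le CkD_j$. This follows from (1) and Theorem 1(a) in dimension one with subdata size $2r$, again with failure probability at most $1/n$ per column.

Condition on the rows chosen at every step and on all extreme entries, and suppose that properties 1–4 hold. The other entries are then independent. In a row chosen at step $j$, the entry in column $l$ has its original distribution if $l>j$, and that distribution restricted to $(a_l,b_l)$ if $l<j$.

By property 1, such an entry is log-concave with density at most $2/\sigma_l$, so its variance is at least $c\sigma_l^2$. Its second and fourth moments are at most twice the original ones.

At each step, pair the $r$ upper rows with the $r$ lower rows. Let $\Delta$ be the difference of the covariate vectors in a pair, so that
$$J(S)\succeq\tfrac12\sum\Delta\Delta^T.$$
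The vectors $\Delta$ are independent and log-concave. For a pair from step $j$, coordinate $j$ is constant and at least $cw_j\ge c\sigma_j$. The other coordinates are independent and symmetric, with variances of order $\sigma_l^2$. Thus $Q=\sum E(\Delta\Delta^T)$ is diagonal, with $Q_{jj}\ge ckD_j$. By property 3,
$$E(\Delta^TQ^{-1}\Delta)\le C\left(\frac1r+\frac{\log^2k}k\right)\le\frac C{\min(r,\sqrt{pr})}.$$
Lemma 3 gives the lower bound on $J(S)$. Its failure probability is at most $p\exp\{-c\min(r,\sqrt{pr})\}$, which is at most $C/r$ because $r\ge C\log(2p)$.

Next, $J(S)_{jj}\le\sum_{i\in S}z_{ij}^2$. Property 4 bounds the contribution of the extreme entries. By Chebyshev's inequality, the other entries contribute at most $3k\sigma_j^2$, except with probability $C/k$. A union bound over $j$ gives the upper bound.

The variance statement follows from these two bounds and $\{J(S)^{-1}\}_{jj}\ge1/J(S)_{jj}$. $\square$

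### A.9 Proof of results in Table 1

In the four rows, $w_j^2/\sigma_j^2$ has order $1$, $\sqrt q$, $q$ and $q^2$, respectively. The column for the original algorithm follows from Theorem 6 and Hadamard's inequality. The prediction column follows from Theorem 3. For the remaining column we use $G\asymp1+R^2/p$.

For uniform covariates, $R^2\le3p$. For normal covariates, $R^2\asymp q$. For Laplace covariates, $R^2\asymp q^2$, by (1) and the moments of a single coordinate.

For the density proportional to $e^{-t^4}$, the sum $\Gamma$ of the fourth powers of the coordinates has a gamma distribution with shape $p/4$. Since $|z|^2\le\sqrt{p\Gamma}$, we get $R^2\le C\sqrt{p(p+q)}$. Conversely, if $q\ge p$, all coordinates exceed $(q/p)^{1/4}$ with probability at least $e^{-Cq}$. Projecting on $(1,\dots,1)^T/\sqrt p$ gives $R^2\ge c\sqrt{pq}$. Hence $1+R^2/p\asymp1+\sqrt{q/p}$. $\square$
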